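# A Short Proof of the Optimal Federated Learning Contract With Multi-Dimensional Private Information

Claude

*Autonomous unpublished manuscript*

***Abstract*— A federated learning server must pay users whose training costs and communication delays it cannot observe. For IID data, Ding, Fang, and Huang showed that the server should hire a single user type, selected by a one-dimensional criterion, and that knowing the number of users of each type is as good as knowing every user's type. This paper proves both statements with one short argument. The arithmetic–geometric mean inequality bounds the cost of every individually rational contract. A contract attaining the bound is automatically incentive compatible, since any type able to profit from it would score better on the criterion. No characterization of feasible contracts and no formula for information rents is needed. The argument also identifies all optimal contracts and the exact condition under which training is worthwhile.**

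***Index Terms*— Federated learning, multi-dimensional contract, information asymmetry, AM–GM inequality.**

## I. Introduction

### A. Background and Motivations

In federated learning, users train a common model on their own devices, and a server combines their updates round by round. Fast users allow more rounds in a given time, while cheap users supply more data for a given payment. A server that recruits users therefore faces a screening problem with two private parameters.

Ding, Fang, and Huang [1] solved this problem for IID data. Their main result has two parts. Under *complete information*, the server hires one type that minimizes an explicit function of cost and delay [1, Theorem 1]. Under *weakly incomplete information*, where only the number of users of each type is known, the same contract remains optimal [1, Theorem 2].

Their derivation characterizes all feasible contracts and computes the information rents for every feasible allocation of data. Yet the final contract has one nonzero item and pays no rent. This raises two questions:

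- *Can the optimal contract be found without analyzing the feasible set?*
- *Which feature of the model makes incentive compatibility free?*

### B. Contributions

- *One proof for both information scenarios.* We prove Theorems 1 and 2 of [1] together, with the same closed forms, for any number of types and with ties allowed. The only outside tool is the arithmetic–geometric mean (AM–GM) inequality for three numbers.
- *All optimal contracts.* The equality case gives the full solution set. It also makes explicit a condition that [1] needs but leaves tacit: training must cost no more than giving up. We solve the remaining case as well.
- *General accuracy loss.* We show that incentive compatibility is free whenever the accuracy loss depends only on the deadline and the total amount of data.

The results of [1] on strongly incomplete information and non-IID data (Theorems 3–5 there) are outside the scope of this paper.

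### C. Related Work

The model, the criterion, and the optimal contract are due to [1] and its conference version [2]. So is the intuition that a server who knows the type counts can target its preferred type. The derivation in [1] uses four lemmas, and Table I compares it with ours. The comparison rests on the steps stated in the article. Their detailed proofs are in a separate technical report, which we have not consulted.

Later work on network pricing [3] and unlearning [4] also reduces the constraints first and then solves for the rewards. The surveys [5], [6] summarize the results of [1]. We know of no other proof of the two theorems.

**TABLE I. Comparison of the Two Derivations**

| Step | Derivation in [1] | This paper |
|---|---|---|
| Optimal rewards under complete information | Lemma 1 | Chain (7) |
| Cost of hiring one type | Lemma 2 | Same chain |
| Comparison with hiring several types | Theorem 1 | Same chain |
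| Sorting types and characterizing feasibility | Lemma 3 | Not needed |
| Optimal rewards with information rents | Lemma 4 | Not needed |
| Optimum under incentive constraints | Theorem 2 | Sign check using (8) |

Our tools are classical. Minimizing a sum of powers by AM–GM is the basic device of geometric programming [7]. Solving a relaxed problem and then checking the omitted constraints is standard in screening, as is the fact that serving only the most efficient type leaves no rent [8]. The deadline prevents slow users from imitating fast ones, a one-sided restriction of the kind studied in [9]. Our contribution is the observation that these tools suffice for the whole result.

## II. System Model

We use the IID model of [1]. As there, data sizes and the number of rounds are real variables.

### A. Users' Types

There is a finite nonempty set $\mathcal I$ of types. Type $i$ has $N_i\ge1$ users, each with marginal data cost $\theta_i>0$ and communication time $t_i>0$. A type is defined by its pair $(\theta_i,t_i)$, so different types have different pairs.

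### B. Contract Formulation

A contract consists of a per-round deadline $\tau>0$ (written $t_{\max}$ in [1]) and an item $\phi_i=(s_i,r_i)$ for each type. Here $s_i\ge0$ is the data size and $r_i\ge0$ is the reward in each round. Type $i$ is *eligible* if $t_i\le\tau$. Every ineligible type receives the item $\mathbf 0=(0,0)$. A contract is *null* if all its items are $\mathbf 0$.

### C. Users' Payoff

A user is paid only if the deadline is met. The payoff of type $i$ from an item $(s,r)$ is thus

$$
U_i(s,r)=\begin{cases} r-\theta_i s, & t_i\le\tau,\\ -\theta_i s, & t_i>\tau.\end{cases}\tag{1}
$$

### D. Server's Cost

A total training time $T>0$ allows $T/\tau$ rounds. The total data usage and the total payment are

$$
X=\frac T\tau\sum_{i\in\mathcal I}N_is_i,\qquad R=\frac T\tau\sum_{i\in\mathcal I}N_ir_i .
$$

With weights $\gamma_1,\gamma_2>0$ on accuracy loss and payment, the server's cost is

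$$
W=\gamma_1\min\left\{\frac\tau T+\frac1{\sqrt X},\,C\right\}+\gamma_2R.\tag{2}
$$

The constant $C>0$ is the accuracy loss without training, and we set $1/\sqrt0=\infty$. A null contract costs $\gamma_1C$.

## III. Multi-Dimensional Contract Design Under IID Data

We first state the server's problem in each information scenario and then solve the two problems together.

### A. Complete Information Scenario

A server that observes types only has to secure participation.

*Definition 1 (Individual Rationality):* A contract is IR if $U_i(\phi_i)\ge0$ for all $i$. Since ineligible types receive $\mathbf 0$, this is equivalent to

$$
r_i\ge\theta_is_i\quad\text{for all } i\in\mathcal I.\tag{3}
$$

*Problem 1:* Minimize $W$ over all contracts satisfying (3).

### B. Weakly Incomplete Information Scenario

A server that knows only the numbers $N_i$ must also make each user willing to select the intended item.

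*Definition 2 (Incentive Compatibility):* A contract is IC if

$$
U_i(\phi_i)\ge U_i(\phi_l)\quad\text{for all } i,l\in\mathcal I.\tag{4}
$$

*Problem 2:* Minimize $W$ over all contracts satisfying (3) and (4).

### C. Optimal Contract Design

*Definition 3 (Preference):* The score of type $i$ is

$$
G_i=\frac{\gamma_1t_i}{T}+3\left(\frac{\gamma_1^2\gamma_2\theta_i}{4}\right)^{1/3}.\tag{5}
$$

Let $G^*=\min_iG_i$, and let $\mathcal J=\{j:G_j=G^*\}$ be the set of most preferred types.

The score equals $G(\theta_i,t_i)$ in [1, Eq. (6)], because $2^{1/3}+2^{-2/3}=3\cdot4^{-1/3}$. For each type $j$, let $\mathcal C_j$ be the contract with deadline $\tau=t_j$ whose only nonzero item is

$$
\phi_j=(s_j^*,\theta_js_j^*),\qquad s_j^*=\frac{t_jX_j}{TN_j},\qquad X_j=\left(\frac{\gamma_1}{2\gamma_2\theta_j}\right)^{2/3}.\tag{6}
$$

This is the contract of [1, Theorem 1].

***Theorem 1:*** *Problems 1 and 2 have the same minimum cost $\min\{G^*,\gamma_1C\}$ and the same optimal contracts. These are exactly*

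1. *the contracts $\mathcal C_j$ with $j\in\mathcal J$, if $G^*<\gamma_1C$;*
2. *these contracts and the null contracts, if $G^*=\gamma_1C$;*
3. *the null contracts, if $G^*>\gamma_1C$.*

Appendix I contains the proof. Cases 1 and 2 give all of [1, Theorems 1 and 2]: in both scenarios, hiring any one most preferred type is optimal, and all such choices cost the same. They also confirm the remark in [1] that hiring several types is never optimal. In Case 3, training is not worth its price. That case must be excluded for the statements in [1] to hold, as Section V-B shows.

Two observations drive the proof. First, no IR contract buys data more cheaply, or runs rounds more quickly, than its cheapest eligible type allows. This gives the lower bound. Second, a type that could profit from the item in $\mathcal C_j$ would be cheaper than $j$ and at least as fast, so it would have a lower score. This gives incentive compatibility.

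## IV. Multi-Dimensional Contract Design Under General Accuracy Loss

The square root in (2) determines the closed form (6). The equality of the two minimum costs does not depend on it.

***Proposition 1:*** *Replace (2) by any cost $F(\tau,X,R)$ that is nondecreasing in $R$. For every IR contract, there is an IR and IC contract that has at most one nonzero item and costs no more. Hence Problems 1 and 2 have the same infimum.*

Appendix II contains the proof. Incentive compatibility is free because all the work can be moved to the cheapest eligible type without affecting accuracy. This move is unavailable when data sizes are capped, as in [3], or when accuracy depends on who supplies the data, as in the non-IID model of [1].

## V. Numerical Examples

### A. Training Is Worthwhile

The instance in [1, Section V-A] has $T=10$, $\gamma_1=6751.269$, $\gamma_2=1$, and $C=6.2$. Table II lists its types. Since $G^*/\gamma_1\approx0.41<C$, the contract $\mathcal C_1$ is the unique optimum in both scenarios. Type 2 is cheaper than type 1, but it earns no rent because it misses the deadline.

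**TABLE II. Scores and Responses to $\mathcal C_1$**

| Type $i$ | $\theta_i^{1/3}$ | $t_i$ | $G_i/\gamma_1$ (rounded) | Response |
|---|---|---|---|---|
| 1 | 2.6 | 1.5 | 0.41 | Accepts |
| 2 | 2.1 | 4 | 0.61 | Declines (too slow) |
| 3 | 7.1 | 1.3 | 0.84 | Declines (too costly) |
| 4 | 3.6 | 7.5 | 1.11 | Declines (too slow) |
| 5 | 5.6 | 8.5 | 1.41 | Declines (too slow) |

### B. Training Is Not Worthwhile

The only explicit condition on $C$ in [1] is $C>\sqrt{\tau/T}+\tau/T$, which does not rule out Case 3. Take one user with $\theta_1=1/2$ and $t_1=1$, and let $T=\gamma_1=\gamma_2=1$ and $C=9/4$. The condition holds for every $\tau\le T$. The contract $\mathcal C_1$ has the item $(1,1/2)$ and costs $5/2$, whereas a null contract costs $9/4$.

## VI. Conclusion

The optimal IID contract of Ding, Fang, and Huang follows, in both information scenarios, from one application of AM–GM and the monotonicity of the score. The same argument finds every optimal contract and determines when the server should not train. A natural next question is whether a comparably direct argument exists under strongly incomplete information, where the preferred type may be absent.

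## Appendix I: Proof of Theorem 1

*Lower bound.* Take any IR contract.

(a) Suppose the minimum in (2) equals $C$. Then $W=\gamma_1C+\gamma_2R\ge\gamma_1C$. Equality forces $R=0$, and then (3) makes the contract null.

(b) Otherwise $X>0$, so some type is eligible. Let $k$ be an eligible type with the smallest $\theta_k$. Then $\tau\ge t_k$. By (3), $r_i\ge\theta_is_i\ge\theta_ks_i$ for every $i$ (all three terms vanish if $i$ is ineligible), so $R\ge\theta_kX$. Therefore

$$
W\;\ge\;\frac{\gamma_1t_k}{T}+\frac{\gamma_1}{2\sqrt X}+\frac{\gamma_1}{2\sqrt X}+\gamma_2\theta_kX\;\ge\;G_k\;\ge\;G^*.\tag{7}
$$

The middle inequality is AM–GM applied to the last three summands, whose product is $\gamma_1^2\gamma_2\theta_k/4$. It is tight exactly when they are equal, that is, when $X=X_k$.

*Attainment.* Let $j\in\mathcal J$. The score (5) is strictly increasing in both cost and delay, and $j$ minimizes it. Hence

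$$
i\ne j\ \text{ and }\ t_i\le t_j\quad\Longrightarrow\quad\theta_i>\theta_j.\tag{8}
$$

Under $\mathcal C_j$, every type gets payoff $0$ from its own item and from $\mathbf 0$. A type $i\neq j$ that takes $\phi_j$ gets $-\theta_is_j^*<0$ if it is ineligible, and $(\theta_j-\theta_i)s_j^*<0$ by (8) if it is eligible. So $\mathcal C_j$ is IR and IC. It has $\tau=t_j$, $X=X_j$, and $R=\theta_jX_j$, so (2) and the equality case of AM–GM give $W\le G_j=G^*$.

Null contracts are also IR and IC, and they cost $\gamma_1C$. Thus both problems have minimum $\min\{G^*,\gamma_1C\}$, and every contract listed in the theorem attains it.

*No other optimum.* An optimal contract for either problem is IR and costs $\min\{G^*,\gamma_1C\}$. In case (a), it follows that $\gamma_1C\le G^*$ and the contract is null. In case (b), it follows that $G^*\le\gamma_1C$ and (7) is tight throughout. Thus $k\in\mathcal J$, $\tau=t_k$, $X=X_k$, and $r_i=\theta_is_i=\theta_ks_i$ for all $i$. By (8), every eligible $i\ne k$ has $\theta_i>\theta_k$, so $\phi_i=\mathbf 0$. Then $X=X_k$ gives $s_k=s_k^*$, and the contract is $\mathcal C_k$. ∎

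## Appendix II: Proof of Proposition 1

If no type is eligible, the contract is null and already IC. Otherwise, let $k$ be an eligible type with the smallest $\theta_k$, and put $s=\sum_iN_is_i/N_k$. Keep the deadline, give type $k$ the item $(s,\theta_ks)$, and give every other type $\mathbf 0$.

This leaves $\tau$ and $X$ unchanged. The new total payment is $\theta_kX$, which is at most $R$ by (3), so the cost does not increase. Every type gets payoff $0$ from its own item and from $\mathbf 0$. From the item of type $k$, type $i$ gets $(\theta_k-\theta_i)s\le0$ if eligible and $-\theta_is\le0$ otherwise. The new contract is therefore IR and IC.

Hence the infimum of Problem 2 is at most that of Problem 1. The reverse inequality holds because Problem 2 has more constraints. ∎
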